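# One First Order Reset Element Stabilizes Every Finite, Pairwise Stabilizable Family of Strictly Proper SISO Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reset controllers are meant to do what linear controllers cannot. However, tests based on the $H_\beta$ condition need a stable base linear system, so they only certify families of plants which a linear controller already stabilizes. This paper characterizes the finite and compact families of strictly proper SISO plants that zero-crossing reset control can stabilize, with no clock and no time regularization. For a finite family, one prescribed first order reset element suffices if and only if every two plants have a common linear stabilizer. The element is connected to linear filters which drive its input and its reset line, and which may use its output. The same structure gives every such plant an arbitrarily large gain margin. For compact families with fixed degrees, the pairwise condition is necessary and sufficient for a bank of first order elements which reset to zero when the tracking error crosses zero. The condition is an angle test on the non-negative real axis. The constructions use very high gains and are existence results.

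## I. INTRODUCTION

The limits of linear feedback have motivated the study of reset control since the Clegg Integrator (CI) [1] and the First Order Reset Element [2]. Their descendants, the Generalized First Order Reset Element (GFORE) and the Proportional Clegg Integrator (PCI), are now used in precision motion systems. Resets are known to overcome some overshoot limitations of linear control [3], [4].

A widely used stability tool for these systems is the $H_\beta$ condition [5]. Dastjerdi, Astolfi and HosseinNia [6] reduced it to a graphical test, which requires the angles of a Nyquist Stability Vector to span less than $\pi$. Shaping filters and parallel branches were added in [7], [8]. These tests all assume that the loop is stable without resets. Lyapunov, sector and scaled graph methods are available for other reset laws, often with a minimum time between resets enforced by a timer [9]–[11]. None of these works determines which uncertain plants can be stabilized by resetting.

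For linear time-invariant (LTI) control this question has discouraging answers. A plant with an unstable pole and an unstable zero has a bounded gain margin [12]. Simultaneous stabilizability of two plants is decided on the non-negative real axis [13]. For three plants the real-axis conditions do not suffice [14], and no rational test exists [15]. Controllers with a clock avoid such obstructions [16]–[18], and so does non-linear dynamic state feedback in discrete time [19]. A zero-crossing reset controller has no clock. It does not choose when it acts, and two resets may be arbitrarily close.

In this paper it is shown that, for reset control of strictly proper SISO plants, the real-axis conditions do suffice. Theorem 1 proves this for finite families and for gain intervals with a single GFORE, PCI or CI, surrounded by linear filters with local feedback. Theorem 2 proves it for compact families with fixed degrees, using several GFOREs that are reset by the tracking error itself.

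The closest earlier results are those on sampled and periodic control. Giving each plant its own state feedback through a sampler is in the spirit of generalized hold functions [17]. The probing scheme in Theorem 2 follows the idea of Miller [18], and shaping a non-linearity by dither is classical [20]. The contribution here is to obtain the necessary timing from zero crossings alone, for every initial state and in the presence of inputs.

Section II states the problem and Section III contains the results and their proofs. Section IV gives an example, and Section V lists what remains open.

## II. PROBLEM FORMULATION

A plant is a non-zero strictly proper transfer function $G=b/a$, with $a$ monic and $a,b$ coprime, in controllable canonical form. Its input is $u+d$, its output is $y$, and $e=r-y$ is the tracking error. A *compact family* $\mathcal G$ is a finite union of sets of plants, in each of which $\deg a$ and $\deg b$ are fixed and the coefficients form a compact set. Examples are finite families and *gain intervals* $\{kG:\ k_1\le k\le k_2\}$ with $k_1>0$.

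A first order reset element with input $u_1$ and reset line $e_r$ is
$$
\dot x_r=A_rx_r+u_1,\qquad x_r(t^+)=\gamma x_r(t)\ \text{ when } e_r(t)=0,\qquad -1<\gamma<1. \tag{1}
$$
Here $A_r=-\omega_r$ for a GFORE and $A_r=0$ for a CI or a PCI. In each case $x_r$ is a linear combination of the element's input and output, so it is taken as the output. A general reset controller is
$$
\dot x_c=A_cx_c+B_ce,\quad u=C_cx_c+D_ce,\quad e_r=C_sx_c+D_se,\quad x_c(t^+)=A_\rho x_c(t), \tag{2}
$$
with $A_\rho=\operatorname{diag}(\gamma I,I)$ and $C_sA_\rho=C_s$. The inputs $r,d$ are bounded and continuous, so $e_r$ is continuous.

A *solution* is a left-continuous closed-loop state $x(t)$ together with a closed set of reset instants in $(0,\infty)$, which may accumulate only from the left. The intervals into which these instants divide $[0,\infty)$ are called *lobes*. The state flows on each lobe and jumps at each reset instant. The signal $e_r$ vanishes at the reset instants and does not change sign on a lobe. Thus a reset is compulsory at a sign change and optional at any other zero.

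For analytic inputs, such as Bohl functions, a solution on $[0,\infty)$ exists from every initial state. Indeed, one flows to the next isolated zero of $e_r$, resets, and repeats. Jumps do not increase $|x|$. If the resets accumulate, the reset states tend to zero and the other states converge, so the construction continues by transfinite induction.

**Definition 1.** The controller (2) *stabilizes* $\mathcal G$ if there are $L,\lambda>0$ such that, for every plant in $\mathcal G$, every input and every solution,
$$
|x(t)|\le L\big(e^{-\lambda t}|x(0)|+\|r\|_\infty+\|d\|_\infty\big). \tag{3}
$$

This implies global exponential stability and uniform bounded-input bounded-state (UBIBS) stability. The problem is to decide which families can be stabilized, and with how simple a reset mechanism. Below, $L$ denotes a constant that may change from line to line.

## III. REAL-AXIS STABILIZABILITY ANALYSIS

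**Definition 2.** For $\sigma\ge0$, let $\theta_G(\sigma)$ be the angle of the non-zero vector $[a(\sigma)\ \ b(\sigma)]^T$, chosen continuous in $\sigma$ with $\theta_G(\infty)=0$. Let $\theta_1(\sigma)$ and $\theta_2(\sigma)$ be its minimum and maximum over $\mathcal G$. The *angle condition* is
$$
\theta_2(\sigma)-\theta_1(\sigma)<\pi\qquad\text{for all }\sigma\ge0. \tag{4}
$$

By continuity, (4) says that no two of these vectors ever point in opposite directions. It has the form of the test in [6], but the angles are compared across plants instead of across frequencies. The equivalences in the next lemma are a geometric form of the real-axis conditions studied in [14].

**Lemma 1.** For a compact family the following are equivalent.

1. Condition (4) holds.
2. Every two plants have a common LTI stabilizer.
3. There is a proper $K_0=q/p$, with $p$ monic, such that no polynomial $\chi_G=pa+qb$ has a root in $[0,\infty)$.

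In 3), $p$ can be chosen coprime to $q$ and to every $b$.

*Proof.* Under 3), each $\chi_G$ is monic and hence positive on $[0,\infty)$. So no two vectors are opposite, and 1) holds. The same argument, applied to pairs, shows that 2) implies 1). Two plants satisfying 3) have a common LTI stabilizer by the classical two-plant theorem [13], [14].

Assume 1). Let $Z$ be the compact set of all plant zeros, choose $c>0$ with $-c\notin Z$, and put $\zeta=1/(s+c)$. The unit vector with angle $(\theta_1+\theta_2)/2$ is continuous in $\zeta\in[0,1/c]$. It makes a uniformly acute angle with every $[a\ \ b]^T$. Approximate it uniformly by polynomials $(\tilde p,\tilde q)$.

Write $\tilde p=p_1p_2$, where all roots of $p_1$ lie in $[0,1/c]$ and $p_2>0$ there. Approximate $\log p_2$ by a polynomial, and replace $p_2$ by a long Taylor polynomial of its exponential. Then $p_2$ has no root in $\zeta(Z)$. Clearing denominators gives $p,q$ with $\chi_G>0$ on $[0,\infty)$. A common root of $p$ and $b$ would lie in $[0,\infty)$ and be a root of $\chi_G$, so there is none. Finally, cancel the common factors of $p$ and $q$. ∎

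With such a $K_0$, the control $u=K_0e+v$ gives
$$
\dot z=Az+Bv+f,\qquad y=Cz,\qquad |f|\le L(|r|+|d|). \tag{5}
$$
This is a minimal realization of $pb/\chi_G$. It depends continuously on the plant, and $A$ has no eigenvalue in $[0,\infty)$. Such a system may be unstable, but its output must then cross zero.

**Lemma 2.** Let $(C,A)$ range over a compact set of observable pairs without eigenvalues in $[0,\infty)$. There are $T_0>1$ and $c_0>0$ such that every pair and every unit vector $z_0$ satisfy at least one of the following.

- (a) $|e^{At}z_0|<1/8$ for some $t\in[1,T_0]$.
- (b) On $[1,T_0]$, $Ce^{At}z_0$ takes a value above $c_0$ and a value below $-c_0$.

*Proof.* By Landau's theorem [21], if a function eventually has constant sign, then the abscissa of convergence of its Laplace transform is a singular point. So if $Ce^{At}z_0$ has constant sign on $[1,\infty)$, this abscissa is a real eigenvalue of $A$, and is therefore negative. Observability then gives $e^{At}z_0\to0$. Hence (a) or (b) holds for each pair and each $z_0$ with some $T_0,c_0$. Both conditions are open, and compactness gives uniform constants. ∎

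The main result can now be stated.

**Theorem 1.** Fix any element (1), and let $\mathcal G$ be a finite family or a gain interval. The following are equivalent.

- Some reset controller (2) stabilizes $\mathcal G$.
- Condition (4) holds.
- $\mathcal G$ is stabilized by a controller made of this one element and a proper LTI system with inputs $e,x_r$ and outputs $u,u_1,e_r$.

Every gain interval satisfies (4).

*Proof.* Suppose a base linear closed loop has a real eigenvalue $\sigma\ge0$. Along the corresponding solution $e^{\sigma t}x(0)$ the reset line never changes sign, so this is also a solution of the reset system. It violates (3). Lemma 1 therefore shows that (4) is necessary, for any compact family. For a gain interval, two vectors $[a\ \ kb]^T$ could be opposite only if $a=b=0$, so (4) holds.

Sufficiency is established as follows.

- Step 1: One polynomial is found which yields a stabilizing state feedback for every plant.
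- Step 2: The controller is defined.
- Step 3: Closely spaced resets are shown to have almost no effect.
- Step 4: A long lobe is shown to occur only when the state is negligible.
- Step 5: Estimate (3) is derived.

**Step 1.** We find $K_0$ as in Lemma 1, a number $c>0$ with $\chi_G(-c)\ne0$, and a real polynomial $V$ with $V(-c)=0$, which have the following property. For each plant put
$$
K=CV(A),\qquad \beta=K(A+cI)^{-1}B,\qquad \gamma'=1-(1-\beta)(1-\gamma).
$$
Then
$$
(K,A)\text{ is observable},\qquad |\gamma'|<1,\qquad F=A+\frac{BK}{1-\beta}\text{ is Hurwitz}. \tag{6}
$$

Let $n=\deg\chi_G$. Suppose $\chi_G^*$ is a monic Hurwitz polynomial of degree $n$, coprime to $\chi_G$, with $\chi_G^*(-c)=\chi_G(-c)$. Let $K_G$ give $A+BK_G$ the characteristic polynomial $\chi_G^*$. Since $\det(-cI-A-BK)=\chi_G(-c)(1+\beta)$, the row $K_G$ satisfies (6) with $\beta=0$. Since $(C,A)$ is observable, $K_G=CV_G(A)$ for a unique polynomial $V_G$ of degree less than $n$. It remains to choose the $\chi_G^*$ and merge the $V_G$.

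*Finite families.* Take $\deg p\ge1$ and perturb $p,q$ generically. Then the conclusions of Lemma 1 hold, and no $\chi_i$ vanishes at a root of $a_ib_j-a_jb_i$, $j\ne i$. As $p,q$ are coprime, the $\chi_i$ are pairwise coprime. Let $c$ exceed the moduli of all their roots. Take $\chi_i^*=(s+c_1)(s+c_2)^{n-1}$, with $c_2$ large and $c_1=c+\chi_i(-c)/(c_2-c)^{n-1}$. The Chinese remainder theorem gives $V$ with $V(-c)=0$ and $V\equiv V_i \pmod{\chi_i}$.

*Gain intervals.* Take $K_0=(b+\epsilon\phi)/a$. Here $\phi$ is a real polynomial of degree at most one, with $\operatorname{Im}(\phi/b)\ne0$ at each non-real critical point of $H_0=b^2/a^2$ where $b\ne0$. For small $\epsilon>0$, the polynomials $\chi_k=a^2+kb(b+\epsilon\phi)$ have no real roots.

Their roots are also simple. Otherwise, along a sequence $\epsilon\to0$, there are critical points $s_\epsilon\to s_0$ of $H_\epsilon=H_0(1+\epsilon\phi/b)$ with values in $[-1/k_1,-1/k_2]$. Then $s_0$ is one of the critical points above. From $H_0'(s_\epsilon)=O(\epsilon)$ one gets $H_0(s_\epsilon)-H_0(s_0)=o(\epsilon)$. So
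$$\operatorname{Im}H_\epsilon(s_\epsilon)=\epsilon H_0(s_0)\operatorname{Im}(\phi/b)(s_0)+o(\epsilon)\ne0,$$
which is a contradiction.

A root $s$ of $\chi_k$ determines $k=-1/H_\epsilon(s)$. The root locus is therefore a finite disjoint union of arcs. Take $c=1$ and $\chi_k^*=(s+1+\chi_k(-1)^{1/n})^n$. Consider the continuous function equal to $V_k$ at the roots of $\chi_k$, and to zero at $-1$. Its domain is compact, with empty interior and connected complement. By Mergelyan's theorem [22] it is a uniform limit of polynomials $V$, which can be taken real with $V(-1)=0$. The eigenvalues of $A$ are simple, so $CV(A)\to K_k$ uniformly in $k$. Since (6) is an open condition, it holds for a good enough approximation.

**Step 2.** Let $\xi=(z,v)$. Call $\xi$ *free* if $\dot z=Az+Bv$ and $\dot v=-cv$. Define two linear functions of $\xi$,
$$
\bar x=Kz-(1-\beta)v,\qquad \bar e=T\dot{\bar x}-\bar x,
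$$
where $T>0$ and the derivative is taken along free motion.

In free motion, $\tilde z=z+(A+cI)^{-1}Bv$ satisfies $\dot{\tilde z}=A\tilde z$. Since $V(-c)=0$,
$$
V(d/dt)y-v=K\tilde z-v=\bar x. \tag{7}
$$
Hence free motion is observable from $\bar x$. It is also observable from $\bar e$, because $1/T$ is not an eigenvalue.

Fix a small $T_1\le1$. Its value, specified in Step 5, depends only on the data of Step 1. Consider a free motion with $|\xi(0)|=1$ and $\bar x(0)=0$. The maximum of $|\bar x|$ on $[0,T_1/2]$ is bounded below, and $|\bar x(T_1)|$ is bounded above. So for small $T$ the function $e^{-t/T}\bar x(t)$ is not monotone on $[0,T_1]$. Its derivative has the sign of $\bar e$. Fix such a $T$. By compactness there are $c_3>0$ and $\delta\in(0,T_1/3)$ such that, in free motion,
$$
\bar x(0)=0\ \Longrightarrow\ \max_{[3\delta,T_1]}\bar e\ge c_3|\xi(0)|\ \text{ and }\ \min_{[3\delta,T_1]}\bar e\le-c_3|\xi(0)|. \tag{8}
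$$

For a large parameter $\Lambda$ let $\Phi(s)=(\Lambda/(s+\Lambda))^{\deg V+2}$, $M=e^{4\Lambda\delta}$ and $\nu=\pi/\delta$. The controller is
$$
\begin{aligned}
&\hat u=-V(s)\Phi(s)e,\qquad v=\hat u-x_r,\qquad u=K_0e+v,\\
&u_1=\dot{\hat u}+c\hat u-(A_r+c)x_r,\qquad e_r=e_1+e_2,\\
&e_1=(Ts-1)\Phi(s)x_r,\qquad e_2=\frac{M(s+c)}{(s+\Lambda)^2+\nu^2}\,v .
\end{aligned} \tag{9}
$$
On a lobe $\dot v=-cv$. At a reset instant $t_k$, $v$ jumps by $\Delta_k=(1-\gamma)x_r(t_k)$. These jumps are locally summable because $|\gamma|<1$. Thus
$$
\big((d/dt+\Lambda)^2+\nu^2\big)e_2=M(\dot v+cv)=M\sum_k\Delta_k\,\delta_{t_k}, \tag{10}
$$
where $\delta_{t_k}$ is a unit impulse. The amplitude $R=M^{-1}\big(\nu^2e_2^2+(\dot e_2+\Lambda e_2)^2\big)^{1/2}$ satisfies $\dot R=-\Lambda R$ on each lobe, and $|\Delta_k|\le R(t_k)+R(t_k^+)$.

**Step 3.** Apply Lemma 2 to free motion with output $\bar e$. Choose $\lambda\in(0,1]$ with $e^{\lambda T_0}\le2$, so small that $2\lambda$ is below a uniform decay rate of $F$ and $e^\lambda|\gamma'|\le\bar\gamma:=(1+\max|\gamma'|)/2$. For a given solution put
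$$
N(t)=\sup_{t'\le t}e^{-\lambda(t-t')}|\xi(t')|+L_\Lambda\big(e^{-\lambda t}|x(0)|+\|r\|_\infty+\|d\|_\infty\big).
$$
Then $N(t')\le e^{\lambda(t-t')}N(t)$ for $t'\le t$. Take $L_\Lambda$ so large that $e^{-\Lambda}N(t)$ bounds the inputs, the zero-input responses of the filters producing $\hat u,e_1,e_2$, all signals on $[0,1]$, and $MR$ on the first lobe.

Write $P$ for any factor of the form $L\Lambda^j$. Write $o(N)$ for a term whose ratio to $N(t)$ tends to zero as $\Lambda\to\infty$, uniformly in the plant, the solution and $t$. The filters from $(e,v)$ to $\hat u$, $e_1$ and $e_2/M$ have impulse responses which, together with their derivatives, are bounded by $Pe^{-\Lambda t/2}$. Hence $|e_1|$, $|\dot e_1|$ and $R$ are at most $PN$.

First we show that at every reset instant
$$
R(t_k)\le Pe^{-\Lambda\delta/2}N(t_k). \tag{11}
$$
This is clear at the end of the first lobe, and at the end of any lobe longer than $\delta/2$. Consider a lobe of length $\tau\le\delta/2$ between two resets, and measure time from its beginning. The function $h=e^{\Lambda t}e_2$ is a sinusoid of frequency $\nu$, and it equals $-e^{\Lambda t}e_1$ at both ends. So
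$$
\tfrac2\pi\tau|\dot h(0^+)|\le\frac{\sin\nu\tau}{\nu}|\dot h(0^+)|=|h(\tau)-h(0)\cos\nu\tau|\le\tau Pe^{\Lambda\delta/2}N .
$$
Therefore $MR\le Pe^{\Lambda\delta/2}N$ on the whole lobe, with $N$ evaluated at its end. Accumulation points follow by left-continuity. This proves (11).

Now let $t\ge\delta$ be a reset instant, or a time at least $\delta/2$ into a lobe. Suppose $(t-\delta/2,t)$ contains resets. From the first of them until $t$ all lobes are short, so $R\le Pe^{-\Lambda\delta/2}N(t)$ throughout. Solve (10) for $v$ and integrate by parts. This shows that on $(t-\delta/2,t]$ the state $\xi$ is within $Pe^{-\Lambda\delta/2}N(t)$ of a free motion, whatever the number of resets. The same holds if the interval contains no reset.

Replacing the whole past of $\xi$ by this free motion changes $\hat u(t)$ and $e_1(t)$ by at most $Pe^{-\Lambda\delta/4}N(t)$. On free motions $\Phi$ acts as the identity up to $O(1/\Lambda)$. By (7), at every such time,
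$$
x_r(t)=\bar x(t)+o(N),\qquad e_1(t)=\bar e(t)+o(N). \tag{12}
$$
For $t<\delta$ this is trivial. In particular, at every reset instant,
$$
\bar x(t_k^+)=\gamma'\bar x(t_k)+o(N). \tag{13}
$$

**Step 4.** Let a lobe begin at a reset instant $t_k$ and last at least $T_1$. Within time $2\delta$ the sinusoid $h$ attains both of its extreme values, while $e_1+e_2$ keeps its sign. Hence $MR(t_k^+)\le Pe^{2\Lambda\delta}N(t_k+2\delta)$.

This has two consequences. First, $\Delta_k=o(N)$ by (11), so $\bar x(t_k^+)=o(N)$ by (12) and (13). Here $N$ is evaluated at $t_k+T_1$. Second, $|e_2|\le Pe^{-\Lambda\delta}N$ from $t_k+3\delta$ on. So $\bar e$ has constant sign on the rest of the lobe, up to an error $o(N)$. By (8), $\xi(t_k+T_1)=o(N)$.

On the first lobe $\bar e$ likewise has constant sign up to $o(N)$, and $\xi(0)=o(N)$.

Suppose that a lobe of either kind contains $[t,t+T_0]$. Apply Lemma 2 to $\xi(t)$. Alternative (b) forces $\xi(t+T_0)=o(N)$. Thus in both alternatives there is $t'\in[t+1,t+T_0]$ with
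$$
\frac{|\xi(t')|}{N(t')}\le\frac14\,\frac{|\xi(t)|}{N(t)}+o(1).
$$
Iterate this inequality and use the bounded growth of free motion in between. It follows that $\xi=o(N)$ on the whole first lobe, and at all times at least $T_1$ into any other lobe.

**Step 5.** Let $Q=\sup_t|\bar x(t)|/N(t)$, which is finite. If $t$ lies at most $T_1$ into a lobe beginning at a reset instant $t_k$, then (13) gives
$$
|\bar x(t)|\le|\gamma'||\bar x(t_k)|+(LT_1+o(1))N(t).
$$
Step 4 covers the remaining times in the lobes, and left-continuity covers the reset instants. So $Q\le\bar\gamma Q+LT_1+o(1)$.

Next, $\dot z=Fz-B\bar x/(1-\beta)+f$ and $v=(Kz-\bar x)/(1-\beta)$. Hence $|\xi|\le(L_1T_1+o(1))N$, where $L_1$ depends only on the data of Step 1. Choose $T_1\le1/(4L_1)$ and then $\Lambda$ large. Then $|\xi|\le N/2$, and therefore
$$
N(t)\le2L_\Lambda\big(e^{-\lambda t}|x(0)|+\|r\|_\infty+\|d\|_\infty\big).
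$$
The remaining states are bounded by a multiple of $N$. This proves (3). ∎

**Remark 1.** The high derivatives in $V(d/dt)y$ reveal the state of whichever plant is present, but only when $v$ has not just jumped. A linear controller cannot wait for this. In (9) the signal $e_2$ enforces the wait after every jump that matters, and $e_1$ restarts the resets whenever $e_2$ dies out.

The controller (9) uses a filtered reset line and local feedback. With more elements, both can be avoided and all compact families are covered.

**Theorem 2.** A compact family is stabilized by some reset controller (2) if and only if (4) holds. In that case the controller can be taken as an LTI controller in parallel with finitely many branches. Each branch is a GFORE with $\gamma=0$ between two stable linear filters, and all branches have the reset line $e_r=e$.

*Proof.* Necessity was shown above. Sufficiency is established as follows.

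- Step 1: A short timed experiment is designed which nearly annihilates the state and is harmless if interrupted.
- Step 2: A controller is defined which times the experiment by bursts sent through the plant.
- Step 3: The limit of infinite burst frequency is formed.
- Step 4: In the limit, each burst is shown to run the experiment, possibly interrupted.
- Step 5: The limit is shown to contract.
- Step 6: The controller is realized with GFOREs.

Take $K_0$ from Lemma 1 and $T_0,c_0$ from Lemma 2 for (5). Let $n$ be the largest order of (5). Fix $\delta\le1/8$ so that, for unit $z_0$ and over any time $4\delta$ in $[0,T_0+1]$, $e^{At}z_0$ changes by less than $1/8$ and $Ce^{At}z_0$ by less than $c_0/2$. A tolerance $\epsilon>0$, depending only on these data, is specified in Step 5.

**Step 1.** Let $Y=(y,\dots,y^{(2n)})^T$, $U=(v,\dots,v^{(2n-1)})^T$ and $g_j=CA^{j-1}B$. For $f=0$ one has $Y=\mathcal Oz+\mathcal TU$, where $\mathcal O$ is injective and $\mathcal T$ is the Toeplitz matrix of $g=(g_1,\dots,g_{2n})$. Let $\Pi$ select the last $n$ entries of $Y$. Then $\Pi\mathcal T$ is onto, because the relative degree is at most $n$.

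Choose a smooth bump $\psi_0$ supported in $(\delta/4,\delta/3)$, so narrow that $\int e^{-At}\psi_0\,dt$ is invertible for every plant. Put $\Psi=[\psi_0\ \dot\psi_0\ \cdots\ \psi_0^{(n-1)}]$. By controllability, $\mathcal C=\int e^{-At}B\Psi\,dt$ is onto. Pseudo-inverses now give a matrix $Q$, continuous in the plant, with
$$
\mathcal C\Pi(I+\mathcal TQ)\mathcal O=-I. \tag{14}
$$
The vector $g$ determines the plant. By the Stone–Weierstrass theorem, $Q$ can be replaced by a polynomial matrix $Q(g)$ for which (14) holds within $\epsilon/2$.

Consider recursions with constant matrices $M_{lj}$,
$$
Y_0=\mathcal Oz,\qquad U_l=\sum_{j<l}M_{lj}Y_j,\qquad Y_l=Y_0+\mathcal TU_l .
$$
If $U_l=(\alpha,0,\dots,0)^T$, then $Y_l-Y_0=\alpha(0,g_1,\dots,g_{2n})^T$. So one step multiplies any scalar already obtained by all the $g_j$. Consequently there is such a recursion, independent of the plant, with $U_m=Q(g)Y_0$ for some $m$.

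Let $(4m+3)\mu\le\delta/6$, and define the windows $W_l=(4l\mu,(4l+1)\mu)$ for $0\le l\le m$. Let $\psi_1$ be smooth, supported in $(-2,2)$, and equal to one on $[-1,1]$. Define the row-valued kernels $h_m=\Psi\Pi$ and, for $j<m$,
$$
h_j(t)=\sum_{l>j}\psi_1\Big(\frac t\mu-4(l-j)\Big)\sum_{i=0}^{2n-1}\frac{(t-4(l-j)\mu)^i}{i!}\operatorname{row}_i(M_{lj}).
$$
All of them are supported in $[2\mu,\delta/3]$. Given measurable *gates* $\rho_l$ with values in $[0,1]$, apply
$$
v(t)=\frac1\mu\sum_l\int h_l(t-t')\rho_l(t')Y(t')\,dt'. \tag{15}
$$
Call the gates *ordered* if each $\rho_l$ vanishes outside $W_l$ and, for some $l^*\le m$, one has $\rho_l=1$ on $W_l$ for $l<l^*$ and $\rho_l=0$ for $l>l^*$.

For ordered gates, induction on $l$ bounds $Y$ on the windows, and $v$ on $[0,(4m+3)\mu]$, by $L|z(0)|$ uniformly in $\mu$. So $z=z(0)+O(\mu)|z(0)|$ on this interval, and $Y=Y_l+O(\mu)|z(0)|$ on $W_l$ for $l\le l^*$. Let $\vartheta\in[0,1]$ be the mean of $\rho_m$ on $W_m$. It vanishes unless $l^*=m$. By (14), for $\mu$ small,
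$$
\big|e^{-A\delta/2}z(\delta/2)-(1-\vartheta)z(0)\big|\le\epsilon|z(0)|. \tag{16}
$$
Fix such a $\mu$.

**Step 2.** Let $\Omega$ be large, $\Omega_l=\Omega^{m+1-l}$ and $J=n+2$. The following smooth functions are used.

- $\kappa\ge0$ has unit mass and is scaled to have support in $(0,\eta)$, where $\eta^{2n+J}=\Omega^{-1/2}$.
- $\Gamma$ has values in $[0,1]$, support in $(1/2,2)$, and $\Gamma(1)=1$. Put $k_l(\tau)=\frac{d}{d\tau}[\tau\Gamma(\Omega_l\tau/\pi)]/\mu$.
- $k_*$ is positive on $(\delta,2\delta)$ and zero elsewhere.
- $E_l$ is positive and analytic on $W_l$ and zero elsewhere. Put $\varphi(t)=\Omega^{-1}\sum_lE_l(t)\cos\Omega_lt$.

Let $\hat Y$ have the entries $\hat Y_j=-\kappa^{(j)}*e$, $0\le j\le2n$, with $e=0$ for negative times. If lobe $i$ has length $\tau_i$ and ends at $t_i$, put
$$
\begin{aligned}
&w_{li}=\int_0^{\tau_i}k_l(\tau)\hat Y(t_i-\tau)\,d\tau,\qquad \alpha_i=\int_0^{\tau_i}k_*(\tau)\hat Y_0(t_i-\tau)\,d\tau,\\
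&\bar v(t)=\sum_{i,l}h_l(t-t_i)w_{li},\qquad v(t)=\bar v(t)+\sum_i\alpha_i\varphi^{(J)}(t-t_i).
\end{aligned} \tag{17}
$$
The end of a lobe longer than $\delta$ is called a *start*. Starts are more than $\delta$ apart, and $\alpha_i=0$ at all other resets. Thus only starts launch bursts. Until Step 6, $f$ in (5) is any locally bounded measurable signal.

**Step 3.** Remove the bursts from the state by setting
$$
\bar z=z-\sum_i\alpha_i\sum_{j=0}^{J-1}A^jB\varphi^{(J-1-j)}(\cdot-t_i),\qquad S(t)=\sup_{[t-4\delta,t]}(|\bar z|+|\hat Y|).
$$
Let $t_0\ge1$ and $S(t_0)\le1$, and let $|f|+|r|\le1/\Omega$ from $t_0-4\delta$ on. With constants independent of $\Omega$,
$$
\begin{aligned}
&\dot{\bar z}=A\bar z+B\bar v+f+A^JB\sum_i\alpha_i\varphi(\cdot-t_i),\\
&|\bar v^{(j)}(t)|\le L\int_{t-\delta}^t|\hat Y|\quad(j\le2n),\\
&\hat Y=\kappa*(\mathcal O\bar z+\mathcal T\bar U)+O(\Omega^{-1/2})(1+S),
\end{aligned} \tag{18}
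$$
where $\bar U$ collects the derivatives of $\bar v$. The second line holds because the $k_l$ are uniformly bounded with support in $[0,2\pi/\Omega]$, and the lobes are disjoint. For the third line, move all derivatives of $r$, $f$ and $\varphi$ onto $\kappa$. By Gronwall's inequality,
$$
S(t)\le Le^{L(t-t_0)}. \tag{19}
$$

*Claim.* For some large $\Omega$, every such solution on $[t_0,t_0+\Omega]$ has $S(t)\le1/2$ at some $t\in[t_0+1,t_0+\Omega]$.

Suppose not. Take counterexamples with $\Omega\to\infty$, and shift $t_0$ to zero. By (18), (19) and the Arzelà–Ascoli theorem, along a subsequence the plants converge and $(\bar z,\bar U,\hat Y)$ converges locally uniformly on $[0,\infty)$. Denote the limit by $(z,U,Y)$. It solves (5) with $f=0$, and $Y$ collects the derivatives of $y=Cz\in C^{2n}$. Moreover,
$$
\sup_{[t-4\delta,t]}(|z|+|Y|)\ge1/2\qquad\text{for all }t\ge1. \tag{20}
$$

Pass to a further subsequence along which the starts after $-\delta$ converge or escape to infinity. Their limits $t_k$ are at least $\delta$ apart. On a lobe of length $\tau$ put $\rho_l^\Omega=\Gamma(\Omega_l\tau/\pi)$, and let $\rho_l$ be a weak-* limit of these functions. Since
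$$
w_{li}=\mu^{-1}\tau_i\Gamma(\Omega_l\tau_i/\pi)Y(t_i)+o(1)\min(\tau_i,2\pi/\Omega),
$$
the limit satisfies (15) for $t\ge\delta$. Almost every zero of $y$ is an accumulation point of zeros, so $Y=0$ almost everywhere on $\{y=0\}$. The values of the gates on that set are therefore immaterial.

**Step 4.** Let $n_r$ be the relative degree. On its $j$th window, the burst launched at start $k$ contributes to the output the signal
$$
a_{kj}\big(E_j(t-t_k)\cos(\Omega_jt+\text{const})+o(1)\big),\qquad a_{kj}=\alpha_kg_{n_r}\Omega^{-1}\Omega_j^{J-n_r}.
$$
We may assume that each $\alpha_k$ converges and each $|a_{kj}|$ converges in $[0,\infty]$. Consecutive amplitudes have ratio $\Omega^{J-n_r}\to\infty$. So the limits are infinite before some index $l^*$ and zero after it. If $\lim\alpha_k\ne0$, they are all infinite. There are three cases.

*Amplitude zero, or outside all windows.* Here $-e\to y$ locally uniformly. Near a point with $y\ne0$ there are eventually no resets, so all gates vanish.

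*Amplitude infinite.* On compact parts of the window, all zeros of $e$ lie within $o(1/\Omega_j)$ of the zeros of the cosine. Near each of the latter there is a sign change, and hence a reset. Lobes of length $(1+o(1))\pi/\Omega_j$ thus fill all but a vanishing part of the window. So $\rho_j=1$ and the other gates vanish.

*Amplitude $\bar a\in(0,\infty)$.* Here $-e=y+\bar aE_j\cos(\Omega_jt+\text{const})+o(1)$. For $l<j$, lobes shorter than $2\pi/\Omega_l$ lie where the main term is $o(1)$. That set has vanishing measure, so $\rho_l=0$. Now let $l>j$. Where $|y|<\bar aE_j$, the lobes have length $O(1/\Omega_j)=o(1/\Omega_l)$. Where $|y|>\bar aE_j$, there are no resets. So $\rho_l=0$, except possibly on the set $\{|y|=\bar aE_j\}$.

In all cases the gates act only inside windows. Hence, for $t\ge\delta$, $v=0$ outside the intervals $(t_k,t_k+\delta/2)$.

For $t_k\ge\delta$ the exceptional set in the third case is null. Indeed, on that window $v$ is generated by the earlier windows of the same burst, and is a polynomial. So $y$ agrees there with an entire function. If $|y|=\bar aE_j$ on a set of positive measure, then $y=\pm\bar aE_j$ on the whole window. This is impossible, because $E_j$ is non-zero and vanishes to infinite order at the ends.

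Thus the gates are ordered after every start $t_k\ge\delta$. Estimate (16) holds there with some $\vartheta_k\in[0,1]$, and $\vartheta_k=1$ if $\lim\alpha_k\ne0$.

**Step 5.** Call a time $t\ge1$ *idle* if it lies in no interval $(t_k,t_k+\delta/2)$. We show that after each idle time there is an idle time at which $|z|$ is at most half as large. Measure time from the given idle time and scale so that $|z(0)|=1$.

The interval $[0,T_0+1]$ contains at most $1+(T_0+1)/\delta$ starts. By (16), at its idle times,
$$
|z(t)-\ell(t)e^{At}z(0)|\le L_0\epsilon,\qquad \ell(t)=\prod_{0\le t_k<t}(1-\vartheta_k), \tag{21}
$$
where $L_0$ is independent of $\epsilon\le1$. Let $L_2$ bound $\|C\|$ and $\|e^{At}\|$ on this interval. Choose $\epsilon$ with $L_0\epsilon<\min\{1/4,\ c_0/(8L_2^2)\}$.

Suppose $|z|>1/2$ at all these idle times. Then $\ell\ge1/(4L_2)$. Alternative (a) of Lemma 2 contradicts (21), since every interval of length $\delta$ contains an idle time. So (b) holds, at times $t_a<t_b$.

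By (21), at idle times within $4\delta$ of $t_a$ or $t_b$, $y$ is non-zero and has the sign of $Ce^{At}z(0)$. Every start is idle and has $y=0$, because no burst is active there. Hence there is no start within $4\delta$ of $t_a$ or $t_b$. For large $\Omega$, a single lobe therefore contains $[t_a-3\delta,t_a+3\delta]$, and it ends before $t_b$. Its end converges to a start $t_k$.

On $[t_k-2\delta,t_k-\delta]$ one has $v=0$ and $z\ne0$, and $y$ has constant sign. By observability,
$$\lim\alpha_k=\int k_*(\tau)y(t_k-\tau)\,d\tau\ne0.$$
So $\vartheta_k=1$ and $\ell(t_k+\delta/2)=0$, which is a contradiction.

Thus $|z|$ is arbitrarily small at suitable idle times $t$. On $[t,t+4\delta]$ one has $|z|+|Y|\le L|z(t)|$. This contradicts (20) and proves the Claim.

Fix $\Omega$ as in the Claim. The system is homogeneous, and Gronwall's inequality bounds it on $[0,1]$. Iterating the Claim, with (19) on the last incomplete interval, gives for some $\lambda\in(0,1]$
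$$
|z(t)|\le L\Big(e^{-\lambda t}|z(0)|+\sup_{t'\le t}e^{-\lambda(t-t')}(|f(t')|+|r(t')|)\Big). \tag{22}
$$

**Step 6.** The kernels $\kappa^{(j)}$, $k_l$, $k_*$, $h_l$ and $\varphi^{(J)}$ are continuous with compact support. By the Weierstrass theorem in the variable $e^{-t}$, each can be approximated within $\epsilon'e^{-2t}$ by a finite combination of $e^{-2t},e^{-3t},\dots$. Use these approximations in (17).

A term $e^{-\omega\tau}$ in $k_l$ or $k_*$ is produced by a GFORE $\dot x_r=-\omega x_r+\hat Y_j$ with $\gamma=0$. Its values before the resets form the impulse train $\hat Y_j-(d/dt+\omega)x_r$. The output kernels are strictly proper, so $v$ is a stable proper LTI function of $\hat Y$ and of the reset states. The controller therefore has the stated structure.

Take any solution with this controller. For the same error and the same reset instants, its output differs from that of the exact law (17) by at most
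$$
L\epsilon'\int_0^t(t-t')e^{-2(t-t')}|e(t')|\,dt'+L_{\epsilon'}e^{-t}|x(0)| .
$$
Here $L$ is independent of $\epsilon'$, and also of the reset instants because the lobes are disjoint. Include this difference in $f$ and apply (22). For small $\epsilon'$ the term involving $z$ is absorbed in the weighted supremum. This gives (3) for $z$. The other states belong to stable filters and GFOREs driven by $e$, so they satisfy (3) as well. ∎

**Remark 2.** If two vectors in Definition 2 are opposite, then a convex combination of the two pairs $(a,b)$ has a common root. So every compact family whose coefficients form a convex set satisfies (4). In particular, Theorem 2 stabilizes every interval plant with fixed degrees whose members have no pole-zero cancellation.

**Remark 3.** For a finite family, (4) says that $a_ia_j+b_ib_j>0$ at every root of $a_ib_j-a_jb_i$ in $[0,\infty)$. This can be checked with Sturm sequences, in contrast with the LTI problem for three plants [15].

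## IV. AN ILLUSTRATIVE EXAMPLE

Consider a normalized positioning stage with negative stiffness, an unstable zero and an uncertain actuator gain,
$$
G_k(s)=k\,\frac{s-2}{s^2-1},\qquad 1\le k\le\bar k .
$$

No LTI controller stabilizes this family if $\bar k>4$. The argument is that of [12]. If $C_L$ stabilizes the family, then $H=(1+\bar kC_LG_1)/(1+C_LG_1)$ is analytic in the right half-plane and omits $(-\infty,0]$. Also $H(1)=\bar k$ and $H(2)=1$. Harnack's inequality for the positive harmonic function $\operatorname{Re}\sqrt H$ gives $\sqrt{\bar k}\le2$. For $\bar k>4$, therefore, no reset design passes the tests of [5]–[8] on the whole family.

Theorem 1 applies for every finite $\bar k$. The choice $K_0=G_1$ gives
$$
\chi_k(s)=(s^2-1)^2+k(s-2)^2=s^4+(k-2)s^2-4ks+4k+1 .
$$
This polynomial has no real roots. Its coprime factors $s^2-1\pm j\sqrt k(s-2)$ have the non-zero discriminants $4-k\pm8j\sqrt k$. So its roots are simple, and the perturbation in Step 1 of the proof of Theorem 1 is not needed. The controller (9), with one Clegg integrator, stabilizes the whole family. Since $\chi_k$ has a negative coefficient, its base linear closed loop is unstable for every $k$.

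Resetting nevertheless has limits. For the plants $1/(s-1)$ and $-1/(s-1)$, the vectors of Definition 2 are opposite at $\sigma=1$. No controller (2), of any order, stabilizes both.

## V. CONCLUSION

A compact family of strictly proper SISO plants with fixed degrees can be stabilized by zero-crossing reset control exactly when its members are pairwise stabilizable by linear control. No clock or time regularization is needed. For finite families and gain intervals, one prescribed first order element is enough, provided that its input and reset line may be filtered and may use its output. For general compact families, a bank of GFOREs reset by the tracking error is enough.

The filter orders and gains in the proofs can be very large, and so can the constant $L$ in (3). Nothing is claimed about performance or about unmodelled dynamics. It remains open whether one element suffices for all compact families, and whether one element suffices when it is driven and reset directly by the tracking error, as in [6].
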